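# Exact Equivalence of Deep Softmax Networks in Randomized Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of deciding whether two given networks compute the same real function. For computation graphs built from arithmetic, exponentials and the Gaussian distribution function, nested to any depth, we give a randomized polynomial-time test with one-sided error. The guarantee is unconditional for bias-free networks made of softmax attention, residual connections and tanh, SiLU, SwiGLU or GELU units, at every choice of rational weights. Under Schanuel's conjecture it holds for every graph built from arithmetic and exponentials. The tests previously analyzed for neural computation graphs allow one exponential on each path. We then remove the dependence on context length for unmasked attention. Two networks with $H$ scalar attention channels in total that differ at some length already differ on a context with $O(H^3)$ distinct tokens. Equivalence at all lengths is therefore also decidable in randomized polynomial time. Square-root normalization is covered only as an uninterpreted operation.

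## 1 Introduction

A basic question about two neural networks is whether they compute the same function. Comparing weights does not answer it, because the networks may have different architectures and degenerate weights create coincidences that no standard symmetry explains. For polynomial networks the question is an instance of polynomial identity testing and has an efficient randomized solution [20]. For ReLU networks it is coNP-hard. We ask what happens for softmax attention and smooth activations.

The answer matters whenever a compiler rewrite, a pruning step or a model edit is claimed to be exact. Numerical comparison cannot establish such a claim with polynomially many bits of absolute precision. The residual unit $\psi(t)=t-\tanh t$ satisfies $|\psi(t)|\le |t|^3/3$, so its $d$-fold composition obeys

$$0<|\psi^{\circ d}(\tanh x)|\le 3^{-(3^d-1)/2}\qquad(x\ne0).$$

This network is nonzero, but its value begins with exponentially many zero bits at every real input.

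The Mirage compiler [23] avoids rounding by testing over finite fields, and Li and Wu [13] formulated the underlying problem of identity testing for circuits with exponentiation gates. Both allow at most one exponential on each path, which excludes even two consecutive attention layers. To our knowledge, no polynomial-time test was known at arbitrary depth. Theorem 1 gives one, with no genericity assumption on the weights.

A transformer defines one circuit for each context length, so full equivalence is an infinite family of identities. Theorem 2 reduces this family to a single circuit of polynomial size when attention is unmasked. Section 4 derives further consequences and describes the limits of the method.

Both arguments replace each exponential by a formal variable. All algebraic relations between these variables come from integer linear relations between their arguments. The coefficients of such relations can have exponentially many bits, but a small circuit can use only those with polynomially many bits. Lattice reduction finds these one layer at a time. For long contexts, the freedom left by the relations lets a few formal tokens reproduce the computation of arbitrarily many real ones.

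## 2 Computation graphs and exact equivalence

Let $\Phi$ be the standard Gaussian distribution function, and let $G=\Phi-\tfrac12$, an odd entire function. A *circuit* has inputs $x=(x_1,\ldots,x_N)$, constants $0$ and $1$, and gates

$$+,\quad -,\quad \times,\quad \div,\quad \exp,\quad G.$$

Its size $s\ge2$ counts all nodes. A rational constant can be built with size linear in its bit length. We always assume that no divisor is the zero function. The output $f$ is then defined on a dense open subset of $\mathbb R^N$, and we write $f\equiv0$ if it vanishes there. Two networks are compared by testing each coordinate of their difference.

We call a circuit *anchored* if it is defined at some real input where every argument of $\exp$ is rational and every argument of $G$ is zero. The algorithm does not need to know this input. There are two main examples.

- Take bias-free networks assembled from rational linear maps, residual connections, softmax attention with any mask, and tanh, SiLU, SwiGLU or GELU units. Scale factors and rotary tables are the rational numbers stored in the model. All scores and preactivations vanish at the zero input, so the difference of two such networks is anchored.
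- A circuit without $G$ gates and with at most one exponential on each path is anchored at any rational input in its domain.

Other circuits can contain constants such as $e^e$, whose irrationality is unknown. For these we use *Schanuel's conjecture*: if $c_1,\ldots,c_r\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(c_1,\ldots,c_r,e^{c_1},\ldots,e^{c_r})$ has transcendence degree at least $r$.

**Theorem 1 (Identity testing at every depth).** *There is a randomized algorithm, running in time polynomial in $s$ in the bit model, with the following properties.*

1. *If $f\not\equiv0$, it rejects with probability at least $1/2$.*
2. *If $f\equiv0$ and the circuit is anchored, it always accepts.*
3. *If $f\equiv0$, the circuit has no $G$ gates, and Schanuel's conjecture holds, it always accepts.*

In particular, equivalence of the bias-free networks above, at a context length given in unary, is in coRP. Part 1 needs neither an anchor nor a conjecture. Thus an inequivalent pair survives $r$ independent runs with probability at most $2^{-r}$ in every case. Since the problem contains polynomial identity testing, a deterministic polynomial-time algorithm would imply new circuit lower bounds [10].

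### 2.1 Short relations between exponents

Let $u_1,\ldots,u_m$ be the arguments of the exponential gates, and write a variable $Y_j$ in place of $e^{u_j}$. An integer relation between the arguments gives a multiplicative relation:

$$\sum_j n_ju_j=0\quad\Longrightarrow\quad\prod_jY_j^{n_j}=1.$$

Under the hypotheses of parts 2 and 3, these relations and the oddness of $G$ account for every identity (Appendix A).

The full lattice of relations is too large to write down. With $O(r)$ gates a circuit can form $u_2=2^{2^r}u_1$, which gives $Y_2=Y_1^{2^{2^r}}$. However, every gate is a rational function of degree at most $2^s$ in the formal variables. Two of its monomials can cancel only if their exponent vectors differ by a relation of length $2^{O(s)}$. The same bound applies when we test a relation between later arguments, since the coefficients of that relation do not affect its formal degree. Longer relations are therefore never needed.

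The algorithm samples a point over a large prime field that satisfies the relations found so far. It evaluates the arguments there and extracts their short relations by lattice reduction. Each round handles one more level of nesting. For $\exp(e^{2x})-\exp((e^x)^2)$, the first round finds the relation between $2x$ and $x$, and the second finds that the outer arguments agree. Appendix B gives the algorithm and its analysis.

## 3 Equivalence at every context length

A *token program* is a straight-line program in which each gate takes one value at each token $x_1,\ldots,x_n\in\mathbb R^d$. It may use input coordinates, real constants, the operations of Section 2 applied tokenwise, and *attention gates*

$$y_i=\sum_{j=1}^n w_j\,e^{\langle q_i,k_j\rangle}v_j. \tag{1}$$

Here $q,k$ are tuples of earlier gates and $v$ is an earlier gate. An *ordinary context* has $w_j=1/n$. A *weighted context* has arbitrary $w_j\ge0$ with sum one. Each coordinate of an unmasked softmax head is the quotient of (1) by the same gate with $v=1$.

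We assume that the program is *total*, meaning that no division by zero occurs in any real weighted context. Softmax and the activations listed above have this property. The difference of two unmasked transformers with these components and no positional encoding is such a program.

Put $\mu=\sum_jw_j\delta_{x_j}$. Each gate $f$ defines a function $f_\mu(x)$, its value at an added token $x$ of weight zero. Its value at token $i$ is $f_\mu(x_i)$.

**Theorem 2 (Polynomially many distinct tokens suffice).** *Let $f$ be a gate of a total token program with $H$ attention gates and arbitrary real constants. Set*

$$k_H=(2H+1)^2(8H+1).$$

*The following are equivalent.*

1. *The gate vanishes at every token of every ordinary context, of any length.*
2. *$f_\mu(x)=0$ for every $x$ and every probability measure $\mu$ with at most $k_H$ atoms.*

*If these conditions fail, the gate is nonzero on an ordinary context with at most $k_H+1$ distinct tokens.*

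Theorem 2 is unconditional, and its bound does not involve the tokenwise gates. The distinct tokens may have to be repeated many times. The algorithm avoids this cost by treating their frequencies as input variables.

**Corollary 3.1 (Testing all lengths).** *For total token programs with rational constants, vanishing at all lengths is decidable in randomized polynomial time with one-sided error if the one-token circuit is anchored. Under Schanuel's conjecture, the same holds for all such programs without $G$ gates.*

Some growth with $H$ is necessary. For scalar tokens with moments $m_a$, the determinant $\det(m_{a+b})_{0\le a,b\le r}$ uses $2r$ attention gates with zero scores. It vanishes exactly when there are at most $r$ distinct tokens.

To prove Theorem 2, we compress an arbitrary measure by quadrature and project each attention kernel onto a space of dimension $O(H)$. This preserves every gate value, but the projected kernels are no longer exponentials of the scores. We recover them by averaging formal exponentials over $O(H)$ copies of each token. These formal values satisfy every identity of the short context, which transfers the identity to the original measure. The proof is in Appendix C.

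## 4 Consequences and limits

The *functional dimension* of a parametrized circuit $F(x;\theta)$ at $\theta_*$ is the dimension of the real span of the functions $\partial_{\theta_a}F(\,\cdot\,;\theta_*)$. The example in Section 1 shows that numerical rank can miss nonzero directions.

**Corollary 4.1 (Exact functional dimension).** *Let $\theta_*$ be rational. Suppose that $F(\,\cdot\,;\theta_*)$ is defined at a real input where all arguments of $\exp$ and $G$ vanish. Then its functional dimension is computable in randomized polynomial time with bounded error.*

Many rewrites do not depend on the formula for a particular operation. Examples are the reciprocal square root in RMSNorm and the running maximum subtracted inside softmax. We represent such an operation by an *opaque gate*, a function symbol that may be interpreted as any real function of its arguments.

**Corollary 4.2 (Uninterpreted operations).** *Consider circuits with opaque gates that are anchored under some interpretation. One can decide in randomized polynomial time, with bounded error, whether the output vanishes wherever it is defined, under every interpretation.*

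Restricting the inputs to a vocabulary changes the complexity.

**Corollary 4.3 (Discrete prompts).** *Given a finite set $V$ of rational vectors and a circuit without $G$ gates that is defined on $V^n$, deciding whether it vanishes on $V^n$ is coNP-hard. Under Schanuel's conjecture it is also in coNP.*

We prove these statements in Appendix D.

There are two obstacles to adding further gates with their exact semantics. First, encode the literals of a CNF formula as $\pm x_i$. The bias-free ReLU network

$$\operatorname{ReLU}\Bigl(\min_{\text{clauses }C}\ \max_{\ell\in C}\ \ell(x)\Bigr)$$

is identically zero exactly when the formula is unsatisfiable. Second, if an arithmetic circuit computes an integer $a$, then $\sqrt{(2a-1)^2}=2a-1$ exactly when $a>0$. Unrestricted square roots therefore make identity testing at least as hard as PosSLP [2], which is not known to be in BPP. This does not exclude an efficient test for particular normalized architectures.

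## 5 Related work

The closest work is that of Wu et al. [23] and Li and Wu [13], which treats circuits with one exponential on each path. Li and Wu prove perfect completeness and a nontrivial soundness bound, and propose a number-theoretic conjecture under which their test is sound with high probability. Theorem 1 covers this class unconditionally and extends to nested exponentials. Their test is a black-box test, whereas ours reads the circuit, so we do not settle their conjecture. Finite-field signatures for expressions with exponentials were studied earlier by Gonnet [7]. Our algorithm uses primes with $O(s^2)$ bits, and we make no claim about its practical speed.

The description of algebraic relations by linear relations between exponents is due to Ax [3] and Risch [16]. Appendix A follows the differential-form method of Ax and Rosenlicht [17]. Error functions were studied in symbolic integration by Cherry [5], and we prove the independence statement that we need. The use of Schanuel's conjecture for constants follows Macintyre [14]. Richardson [15] combines that conjecture with integer-relation detection in a zero test, without a polynomial time bound. Van der Hoeven [9] uses composition to obtain extremely small values, as in our first example. Short relations between exponents also appear in algorithms for sparse polynomials [6]. Our contribution is that short relations suffice at every level of nesting and can be recovered modulo a random prime.

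Identifiability theory describes which weights give the same function within an architecture. It includes results for tanh networks [22], unnormalized attention [8], multi-head attention layers [21] and deep decoders [11]. Our test compares arbitrary computation graphs and does not list their symmetries. Sarangi et al. [19] show that finitely many generic probes determine a network function. Turning probes into a decision procedure requires exact comparison of the resulting real numbers. For hard-attention encoders with ReLU units on discrete inputs, satisfiability at unbounded length is undecidable [18].

Equivalence at all lengths under a causal mask remains open, as does the exact treatment of square-root normalization in general graphs. We also do not know whether the cubic bound in Theorem 2 can be made linear.

## References

1. W. Ackermann. *Solvable Cases of the Decision Problem.* North-Holland, 1954.
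2. E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38, 2009.
3. J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
4. S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* 18, 1984.
5. G. W. Cherry. Integration in finite terms with special functions: the error function. *J. Symbolic Comput.* 1, 1985.
6. M. Filaseta, A. Granville and A. Schinzel. Irreducibility and greatest common divisor algorithms for sparse polynomials. In *Number Theory and Polynomials*, 2008.
7. G. H. Gonnet. Determining equivalence of expressions in random polynomial time. *STOC*, 1984.
8. N. W. Henry, G. L. Marchetti and K. Kohn. Geometry of lightning self-attention: identifiability and dimension. *ICLR*, 2025.
9. J. van der Hoeven. Counterexamples to witness conjectures. *J. Symbolic Comput.* 41, 2006.
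10. V. Kabanets and R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Comput. Complexity* 13, 2004.
11. P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.
12. A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261, 1982.
13. J. Li and M. Wu. Identity testing for circuits with exponentiation gates. arXiv preprint, 2025.
14. A. Macintyre. Schanuel's conjecture and free exponential rings. *Ann. Pure Appl. Logic* 51, 1991.
15. D. Richardson. How to recognize zero. *J. Symbolic Comput.* 24, 1997.
16. R. H. Risch. Algebraic properties of the elementary functions of analysis. *Amer. J. Math.* 101, 1979.
17. M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.* 65, 1976.
18. M. Sälzer, E. Alsmann and M. Lange. Transformer encoder satisfiability: complexity and impact on formal reasoning. *ICLR*, 2025.
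19. S. Sarangi, Y. Sverdlov, A. Dayan, H. Maron and N. Dym. Finite probes suffice: identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.
20. J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27, 1980.
21. V.-H. Tran et al. Functional equivalence in attention: a comprehensive study with applications to linear mode connectivity. arXiv:2606.17830, 2026.
22. V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.
23. M. Wu et al. Mirage: a multi-level superoptimizer for tensor programs. *OSDI*, 2025.

## A Algebraic relations between gates

Let $U\subset\mathbb C^N$ be the set of inputs at which no divisor vanishes. Each division removes the zero set of a nonzero holomorphic function from a connected open set. Hence $U$ is open and connected, and $U\cap\mathbb R^N$ is dense in $\mathbb R^N$. We regard gates as elements of the field $\mathcal M$ of meromorphic functions on $U$. An identity on a nonempty open set of real inputs holds in $\mathcal M$.

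Write $u=(u_1,\ldots,u_m)$ for the arguments of the exponential gates, $A$ for their rational span, and $b_1,b_2,\ldots$ for the arguments of the $G$ gates. Proposition A.1 and Lemma A.3(i) also allow arbitrary real constants in the circuit.

### A.1 Independence over the constants

**Proposition A.1.** *Let $a_1,\ldots,a_r\in A$ be linearly independent over $\mathbb Q$ modulo $\mathbb C$. Choose nonconstant arguments $b_l$, no two of which agree up to sign. Then the inputs $x_\nu$, the functions $e^{a_i}$ and the chosen functions $G(b_l)$ are algebraically independent over $\mathbb C$.*

We use the following fact about Kähler differentials [17, Proposition 4]. Let $K\supset\mathbb C$ be a field, let $v_t\in K^\times$ and $w\in K$, and let $\epsilon_t\in\mathbb C$ be linearly independent over $\mathbb Q$. If $\sum_t\epsilon_t\,dv_t/v_t=dw$ in $\Omega_{K/\mathbb C}$, then every $v_t$ lies in $\mathbb C$.

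**Proof.** Before each gate $G(b)$, insert gates computing $g=e^{-b^2/2}$. We work with $z=\sqrt{2\pi}\,G(b)$, so that $\partial z=g\,\partial b$ for each partial derivative $\partial=\partial/\partial x_\nu$.

Process the gates in order. Keep an exponential gate if its argument is outside the sum of $\mathbb C$ and the rational span of the previously kept exponential arguments. Keep a $G$ gate if its argument is nonconstant and differs, up to sign, from those previously kept. Every other gate is algebraic over $\mathbb C$, the inputs and the earlier kept values.

It suffices to show that the inputs and kept values are algebraically independent. Indeed, any two rational bases of the arguments modulo $\mathbb C$ give exponentials that generate the same algebraic closure, and any independent family extends to a basis.

Suppose independence holds up to some point, with kept values $y_i=e^{a_i}$ and $z_l$, where $a_i$ now denotes a kept argument. Let $K$ be the algebraic closure of $\mathbb C(x,(y_i),(z_l))$ in $\mathcal M$. It contains all gates processed so far and is closed under every $\partial$. In $\Omega_{K/\mathbb C}$, put

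$$\omega_i=\frac{dy_i}{y_i}-da_i,\qquad \gamma_l=\frac{dg_l}{g_l}+b_l\,db_l,\qquad \theta_l=dz_l-g_l\,db_l-z_l\gamma_l.$$

If $-b_l^2/2=\sum_ir_ia_i+\text{const}$ with $r_i\in\mathbb Q$, then $\gamma_l=\sum_ir_i\omega_i$, and the $r_i$ are not all zero. By triangularity, the forms $dx_\nu,\omega_i,\theta_l$ are a basis of $\Omega_{K/\mathbb C}$. The forms $\omega_i,\theta_l$ span the subspace $\mathcal N$ annihilated by all contractions $\iota_\partial$. Direct differentiation gives

$$d\omega_i=0,\qquad d\theta_l=\gamma_l\wedge\theta_l. \tag{A.1}$$

Thus $\alpha=\sum c_i\omega_i+\sum e_l\theta_l$, with coefficients in $K$, satisfies

$$\iota_\partial\,d\alpha=\sum_i(\partial c_i)\omega_i+\sum_l(\partial e_l)\theta_l.$$

If $\alpha\in\mathcal N$ and $\iota_\partial d\alpha=0$ for every $\partial$, its coefficients are therefore constant. We use this to show that the next kept value is not in $K$.

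*An exponential gate.* Suppose $y=e^a\in K$. The form $dy/y-da$ is closed and lies in $\mathcal N$, so it equals $\sum c_i\omega_i+\sum e_l\theta_l$ with constant coefficients. Applying $d$ gives $\sum e_l\gamma_l\wedge\theta_l=0$. The forms $\omega_i\wedge\theta_l$ are independent, so every $e_l$ vanishes. Hence

$$\frac{dy}{y}-\sum_ic_i\frac{dy_i}{y_i}=d\Bigl(a-\sum_ic_ia_i\Bigr).$$

Expand the $c_i$ in a rational basis that contains $1$, and clear denominators. The quoted fact shows that $y^M\prod y_i^{-n_i}$ is constant for some integers $M\ge1$ and $n_i$. Then $Ma-\sum n_ia_i$ is constant, so the gate would not have been kept.

*A Gaussian gate.* Suppose $z\in K$, with argument $b$. Define $g,\gamma,\theta$ as above. The gate $g$ has already been processed, so $\gamma$ is a nonzero rational combination of the $\omega_i$. Since $\theta\in\mathcal N$ and $d\theta=\gamma\wedge\theta$, we have $\theta=\omega+\sum e_l\theta_l$, where $\omega=\sum c_i\omega_i$ and all coefficients are constant. Applying $d$ gives

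$$\gamma\wedge\omega+\sum_le_l(\gamma-\gamma_l)\wedge\theta_l=0.$$

Thus $\omega=c\gamma$ for a constant $c$, and $\gamma_l=\gamma$ whenever $e_l\ne0$. For these indices $b_l^2=b^2+\lambda_l$ with $\lambda_l$ constant, and $\lambda_l\neq0$ because $b_l\ne\pm b$. Summing over these indices, set

$$W=\frac{z-\sum e_lz_l+c}{g},\qquad \beta=b-\sum e_l\exp(-\lambda_l/2)\,b_l.$$

The equation $\theta-\sum e_l\theta_l-c\gamma=0$ becomes $dW-bW\,db=d\beta$.

The element $\beta$ is algebraic over $\mathbb C(b)$. Hence $dW\in K\,db$, and $W$ is also algebraic over $\mathbb C(b)$. We obtain $W'-bW=\beta'$, with derivatives taken in $b$. Apply the normalized trace to $\mathbb C(b)$, which commutes with this derivation. Each $b_l$ in the sum has trace zero, since $b^2+\lambda_l$ is not a square in $\mathbb C(b)$. The trace $R\in\mathbb C(b)$ of $W$ therefore satisfies

$$R'-bR=1.$$

A finite pole of $R$ would give a pole on the left. A nonzero polynomial $R$ would give positive degree, and $R=0$ also fails. This contradiction completes the induction. ∎

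### A.2 Constants

Put $A_0=A\cap\mathbb C$. Call a circuit *regular* if every constant argument of a $G$ gate is zero, and the exponentials of a rational basis of $A_0$ are algebraically independent over $\mathbb Q$. The second condition does not depend on the basis.

**Lemma A.2.** *Anchored circuits are regular. Under Schanuel's conjecture, so are all circuits without $G$ gates.*

**Proof.** Evaluation at an anchor shows that constant $G$ arguments vanish and that $A_0\subset\mathbb Q$. The first claim follows from the transcendence of $e$.

For the second, let $A^j$ be the span of $u_1,\ldots,u_j$ in circuit order, and let $A_0^j=A^j\cap\mathbb C$. Put

$$K_j=\mathbb Q(x,\ e^a:a\in A^j),\qquad F_j=\mathbb Q(e^c:c\in A_0^j).$$

Each element of $K_j$ is a rational function over $F_j$ in the inputs and finitely many exponentials whose arguments are independent modulo $\mathbb C$. By Proposition A.1 these are algebraically independent over $\mathbb C$. Hence $K_j\cap\mathbb C=F_j$.

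If $A_0^{j+1}\neq A_0^j$, the larger space is obtained by adjoining one constant $c=u_{j+1}-a$ with $a\in A^j$. This constant lies in $K_j$, and hence in $F_j$. We obtain a basis $c_1,\ldots,c_r$ of $A_0$ in which $c_i$ is algebraic over $\mathbb Q(e^{c_1},\ldots,e^{c_{i-1}})$. Schanuel's conjecture then forces the $r$ exponentials to be algebraically independent. ∎

### A.3 The kernel of evaluation

Replace the inputs, exponential outputs and $G$ outputs by variables $X$, $Y$ and $Z$. Let $\operatorname{ev}$ send each variable to the function it replaces. The *depth* of a variable is the largest number of $\exp$ and $G$ gates on a path ending at its gate, including that gate. Thus $X$ has depth zero.

The usual rules for adding, multiplying and dividing fractions, without cancellation, express each gate as $P/Q$ with $P,Q$ polynomials in these variables. We have $\operatorname{ev}Q\ne0$. The argument of a variable of depth $t+1$ involves only variables of depth at most $t$. At any assignment of the variables in a field, the arithmetic gates meet no zero divisor exactly when all these denominators are nonzero. Each gate then has value $P/Q$.

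**Lemma A.3.** *Suppose $\operatorname{ev}P=0$.*

*(i) The polynomial $P$ lies in the ideal of $\mathbb C[X,Y,Z]$ generated by those of the following polynomials that use only variables occurring in $P$:*

$$\begin{array}{ll}
Y^a-e^cY^{a'}&\text{when }(a-a')\cdot u=c\in\mathbb C,\\
Z_l\mp Z_{l'}&\text{when }b_l=\pm b_{l'},\\
Z_l-G(c)&\text{when }b_l=c\in\mathbb C.
\end{array}$$

*(ii) If the circuit is regular and $P$ has integer coefficients, the same holds in $\mathbb Z[X,Y,Z]$ using only generators with $c=0$ and $\|a\|_1,\|a'\|_1\le\deg P$.*

**Proof.** Use the last two families to eliminate the variables with constant arguments and to retain one $Z$ variable from each remaining sign class. This introduces no new exponent of $Y$.

For (i), group the resulting monomials $X^\alpha Z^\gamma Y^a$ by the triple $(\alpha,\gamma,a\cdot u\bmod\mathbb C)$. Choose a basis of $A$ modulo $A_0$ in which every $u_j$ has integer coordinates. Different groups evaluate to constant multiples of different Laurent monomials in the independent functions of Proposition A.1. Each group therefore evaluates to zero, and so is a linear combination of the displayed binomials.

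For (ii), group by $(\alpha,\gamma,a\cdot u)$ instead. Extend a basis of $A_0$ to a basis of $A$, scaled so that every $u_j$ has integer coordinates. By regularity and Proposition A.1, its exponentials, the inputs and the retained $G$ values are algebraically independent over $\mathbb Q$. The integer coefficients in each group thus sum to zero. Each group is an integer combination of differences of its own monomials, as required. ∎

## B The identity test

### B.1 Degree bounds and lattice reduction

Each arithmetic gate at most doubles the largest degree of a numerator or denominator. It replaces the largest coefficient $\ell^1$-norm $h$ by at most $2h^2$. All these polynomials therefore have degree at most $2^s$ and norm at most $2^{2^s}$. Put

$$D=s2^s,\qquad B=2^{s+1}D.$$

For an integer combination $\sum_{j\in J}n_jP_j/Q_j$ of at most $s$ gates, with all $n_j\neq0$, define its numerator as

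$$\sum_{j\in J}n_jP_j\prod_{i\in J\setminus\{j\}}Q_i. \tag{B.1}$$

This has degree at most $D$, whatever the coefficients $n_j$ are. Its norm is at most $s\|n\|_\infty2^D$.

**Lemma B.1.** *Given a prime $p$ and $\hat u\in\mathbb F_p^m$, let $\mathcal L=\{n\in\mathbb Z^m:n\cdot\hat u=0\}$. In time polynomial in $s$ and $\log p$, one can find independent vectors of $\mathcal L$, each of length at most $B$, whose span contains every vector of $\mathcal L$ of length at most $2D$.*

**Proof.** If $\hat u=0$, then $\mathcal L=\mathbb Z^m$. Otherwise choose $i$ with $\hat u_i\ne0$. A basis is given by $pe_i$ and the vectors $e_j-r_je_i$ for $j\ne i$, where $r_j$ represents $\hat u_j/\hat u_i$.

The LLL algorithm computes in polynomial time a basis $v_1,\ldots,v_m$ whose Gram–Schmidt vectors satisfy $\|v_j\|^2\le2^{i-1}\|v_i^*\|^2$ for $j\le i$ [12]. Let $r$ be the largest index with $\|v_r^*\|\le2D$, or zero if there is none. Return $v_1,\ldots,v_r$, which have length at most $B$. A lattice vector whose last nonzero basis coefficient has index $i$ has length at least $\|v_i^*\|$. If that length is at most $2D$, then $i\le r$. ∎

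### B.2 The algorithm

The algorithm maintains a list $L$ of independent integer vectors of length at most $B$. It also maintains a substitution sending each $Z_l$ to zero or to plus or minus a representative $Z$ variable. Initially $L$ is empty and the substitution is the identity. Fix a sufficiently large absolute constant $C$. For $t=0,\ldots,s$, perform the following round.

1. Draw a fresh uniformly random prime $p$ with $Cs^2$ bits.
2. Compute an integer matrix $W$ whose columns form a rational basis of $L^\perp\subset\mathbb Q^m$. By Cramer's rule and Hadamard's inequality, its entries can be taken to have absolute value at most $B^m$. Let $\operatorname{sub}$ be the current $Z$ substitution together with $Y_j\mapsto\prod_kT_k^{W_{jk}}$.
3. Draw $X$, $T$ and the representative $Z$ variables independently and uniformly from $\mathbb F_p^\times$. Through $\operatorname{sub}$, they determine an assignment $\xi_t$ of $(X,Y,Z)$.
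4. Evaluate the arithmetic gates at $\xi_t$. If a divisor is zero, accept. Otherwise let $\hat u_j,\hat b_l$ be the values of the arguments.
5. If $t=s$, accept exactly when the output is zero. Otherwise replace $L$ by the output of Lemma B.1 and define a new substitution. Send $Z_l$ to zero if $\hat b_l=0$. In all other cases send it to $\pm Z_{l'}$, where $l'$ is the least index with $\hat b_l=\pm\hat b_{l'}$.

The sign in step 5 is unique because $p$ is odd. In step 1 we use rejection sampling and a deterministic polynomial-time primality test. We cut off the sampling after polynomially many trials and accept if it fails. The cutoff is chosen so that the total probability of failure is below $1/4$.

Every number has polynomial bit length. The bounds do not grow between rounds, since $L$ is recomputed each time. The running time is therefore polynomial in $s$.

### B.3 Proof of Theorem 1

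*Nonzero circuits.* Call the maintained relations *true* if $n\cdot u=0$ for every $n\in L$, and every substitution $Z_l\mapsto0$ or $Z_l\mapsto\pm Z_{l'}$ comes from the corresponding identity between arguments. The initial relations are true.

Condition on a history in which the relations are true at the start of a round. Then $u=W\tau$ for a tuple $\tau$ of elements of $A$. Setting $T_k=e^{\tau_k}$ shows that $\operatorname{ev}$ factors through $\operatorname{sub}$, so

$$\operatorname{ev}P\ne0\quad\Longrightarrow\quad\operatorname{sub}P\ne0. \tag{B.2}$$

Consider all gate denominators, the output numerator, and the numerators of the functions

$$n\cdot u\ \ (\|n\|\le B),\qquad b_l,\qquad b_l\pm b_{l'}.$$

There are $2^{O(s^2)}$ such polynomials. Let $P$ be one with $\operatorname{ev}P\ne0$. By (B.2), $\operatorname{sub}P$ is a nonzero Laurent polynomial. Its coefficients have $2^{O(s)}$ bits, so it vanishes identically modulo at most $2^{O(s)}$ primes. After multiplication by a monomial, it is a polynomial of degree $2^{O(s^2)}$.

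There are $\Omega(2^{Cs^2}/(Cs^2))$ choices of $p$. By the Schwartz–Zippel lemma [20], a nonzero polynomial of degree $\delta$ over $\mathbb F_p$ vanishes at a uniform point with coordinates in $\mathbb F_p^\times$ with probability at most $\delta/(p-1)$. The implied constants above do not depend on $C$. For large $C$, a union bound shows that all the listed polynomials with $\operatorname{ev}P\neq0$ are nonzero at $\xi_t$, except with probability $1/(4(s+1))$.

On that event no divisor is zero and the new relations are true. With probability at least $1/2$, this event occurs in every round and prime sampling never fails. If $f\not\equiv0$, the algorithm then rejects. This proves part 1.

*Zero circuits.* By Lemma A.2, it remains to show that a regular circuit with $f\equiv0$ is always accepted. Consider any run that does not accept early. Its relations need not be true. We prove the following statement by induction on $t$:

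$$\begin{gathered}P(\xi_t)=0\text{ for every }P\in\mathbb Z[X,Y,Z]\text{ with }\operatorname{ev}P=0\text{ and }\deg P\le D\\ \text{whose variables have depth at most }t.\end{gathered} \tag{B.3}$$

For $t=0$, such a polynomial involves only $X$ and is zero.

Assume (B.3) for $t$. Let $n\cdot u=0$, where $\|n\|\le2D$ and $n$ is supported on variables of depth at most $t+1$. The numerator (B.1) of $n\cdot u$ satisfies the hypotheses of (B.3), so $n\cdot\hat u=0$ in round $t$. By Lemma B.1, $n$ lies in the span of the new list $L$. Hence $W^\top n=0$ in the next round, and $Y^n=1$ at $\xi_{t+1}$.

In the same way, any identity $b_l=0$ or $b_l=\pm b_{l'}$ for variables of depth at most $t+1$ holds for the values $\hat b$ in round $t$. Step 5 then makes $Z_l=0$ or $Z_l=\pm Z_{l'}$ at $\xi_{t+1}$.

Since $\|a-a'\|\le2D$ whenever $\|a\|_1,\|a'\|_1\le D$, every generator needed in Lemma A.3(ii) vanishes at $\xi_{t+1}$. This proves (B.3) for $t+1$. All variables have depth at most $s$, so the output numerator vanishes at $\xi_s$ and the algorithm accepts. ∎

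## C Compression of contexts

### C.1 Formal exponentials

**Lemma C.1 (Specialization).** *Consider a circuit with arbitrary real constants. Let $\chi\in(\mathbb C^\times)^m$ satisfy $\prod_j\chi_j^{n_j}=1$ whenever $n\in\mathbb Z^m$ and $n\cdot u$ is constant. Assign complex numbers to the gates so that the constants, arithmetic gates and $G$ gates are evaluated correctly and no divisor is zero. Suppose that the $j$th exponential gate has value $\chi_j\exp(\tilde u_j)$, where $\tilde u_j$ is the value assigned to its argument. Then the assigned values satisfy every polynomial identity between the gate functions.*

**Proof.** We show by induction on $t$ that the assignment annihilates each $P\in\ker\operatorname{ev}$ whose variables have depth at most $t$. For $t=0$ we have $P=0$.

Suppose $n\cdot u=c$ is constant, with $n$ supported on depth at most $t+1$. Clearing denominators and applying the induction hypothesis gives $n\cdot\tilde u=c$. The assigned value of $Y^n$ is therefore $e^c$. Likewise, the identities $b_l=\pm b_{l'}$ and $b_l=c$ hold for the assigned arguments. All generators in Lemma A.3(i) vanish, which completes the induction.

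An identity between arbitrary gates reduces to an element of $\ker\operatorname{ev}$ after clearing denominators. ∎

**Lemma C.2 (Sums of characters).** *Let $c_1,\ldots,c_r$ be distinct nonzero elements of a free abelian group $M$ of finite rank, and let $R\ge2r$. For every $z\in\mathbb C^r$ there are homomorphisms $\chi_1,\ldots,\chi_R:M\to\mathbb C^\times$ with $\sum_t\chi_t(c_i)=z_i$ for all $i$.*

**Proof.** Choose a homomorphism $\ell:M\to\mathbb Z$ for which the integers $e_i=\ell(c_i)$ are distinct and nonzero, and use $\chi_t(c)=\tau_t^{\ell(c)}$. The map

$$(\mathbb C^\times)^r\to\mathbb C^r,\qquad \tau\mapsto\Bigl(\sum_{t=1}^r\tau_t^{e_i}\Bigr)_i$$

has Jacobian determinant $\det(e_i\tau_t^{e_i-1})\not\equiv0$, since the terms of its expansion are distinct monomials. Its image therefore contains a nonempty Zariski open set $O$. For any $z$, the sets $O$ and $z-O$ intersect, so $2r$ summands suffice. If $R>2r$, set the extra homomorphisms equal to $1$ and shift $z$ accordingly. ∎

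### C.2 Identities at four points

We prove a statement slightly stronger than Theorem 2, as required by the induction.

**Proposition C.3.** *Consider a total token program with $H$ attention gates and a polynomial in its gate values at four points of $\mathbb R^d$. If the polynomial vanishes for all four points and all $\mu$ with at most $k_H$ atoms, then it vanishes for all four points and all finitely supported $\mu$.*

**Proof.** For $H=0$ nothing depends on $\mu$. Let $H\ge1$ and assume the statement for $H-1$. Note that $k_H\ge k_{H-1}+2$.

*Separable scores.* For each attention gate $h$, let $\sigma_h(x,x')=\langle q_\mu(x),k_\mu(x')\rangle$ be its score. Introduce a second index $\bar h$ with $\sigma_{\bar h}(x,x')=\sigma_h(x',x)$. Call a function $\sigma$ *separable* if it has the form $a(x)+b(x')$, or equivalently if

$$\sigma(x,x')-\sigma(x,y')-\sigma(y,x')+\sigma(y,y')=0. \tag{C.1}$$

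Let $\Gamma\subset\mathbb Z^{2H}$ consist of the integer combinations of these $2H$ scores that are separable for every finitely supported $\mu$. All queries and keys precede the last attention gate. Applying the induction hypothesis to (C.1) shows that membership in $\Gamma$ can be checked on measures with at most $k_{H-1}$ atoms.

The group $M=\mathbb Z^{2H}/\Gamma$ is torsion free, and hence free. Write $[h]$ for the class of an index $h$. Exchanging $h$ and $\bar h$ induces an involution $c\mapsto\bar c$ of $M$. For a homomorphism $\chi:M\to\mathbb C^\times$, put $\bar\chi(c)=\chi(\bar c)$.

*Admissible multipliers.* Unroll the program on $k_H$ weighted tokens and four test tokens of weight zero. This gives a circuit whose inputs are the token vectors and all but one of the $k_H$ weights. By hypothesis, the given polynomial in the test-token gates is an identity of this circuit.

Consider a constant integer combination of its exponential arguments, and fix distinct tokens $i,j$. Let $n_{ij}\in\mathbb Z^{2H}$ collect the coefficients of $\sigma_h(x_i,x_j)$ and $\sigma_{\bar h}(x_i,x_j)=\sigma_h(x_j,x_i)$. Set $w_i=w_j=0$, which totality permits. Then $\mu$ is independent of $x_i$ and $x_j$, and every other exponential argument depends on at most one of them. The combination given by $n_{ij}$ is therefore separable. Here $\mu$ can be any measure with at most $k_H-2$ atoms, so $n_{ij}\in\Gamma$.

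It follows that Lemma C.1 allows the following multipliers. Choose any homomorphisms $\chi_{ij}:M\to\mathbb C^\times$ for $i\ne j$ with

$$\chi_{ji}=\bar\chi_{ij}. \tag{C.2}$$

Multiply the gate $\exp\sigma_h(x_i,x_j)$ by $\chi_{ij}([h])$, and leave all other exponential gates unchanged. For any constant combination, the product of multipliers is $\prod_{i<j}\chi_{ij}(n_{ij}+\Gamma)=1$.

*Quadrature.* Now fix an arbitrary finitely supported $\mu$ and four test points. In the rest of the proof, all token gates are evaluated at this measure. Let $\mathcal C\subset M$ be the set of classes of the $2H$ indices. We choose positive kernels $K_c$ for $c\in\mathcal C$ such that

$$K_{\bar c}(x,x')=K_c(x',x),\qquad e^{\sigma_h(x,x')}=\alpha_h(x)K_{[h]}(x,x')\beta_h(x')$$

for positive functions $\alpha_h,\beta_h$. Take $K_0=1$. If $c\ne\bar c$, use $e^{\sigma_h}$ for a representative of one class and its transpose for the other. If $c=\bar c\ne0$, use $e^{(\sigma_h+\sigma_{\bar h})/2}$. The factorizations exist because scores in the same class differ by a separable function.

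For an attention gate with value $v_h$ and output $y_h$, put $\tilde v_h=\beta_hv_h$ and $\tilde y_h=y_h/\alpha_h$. Then

$$\tilde y_h(x)=\int K_{[h]}(x,x')\tilde v_h(x')\,d\mu(x').$$

Let $\mathcal F\subset L^2(\mu)$ be spanned by $1$ and all $\tilde v_h,\tilde y_h$, and let $\Pi$ be the orthogonal projection onto it. Since $\dim\mathcal F\le2H+1$, Carathéodory's theorem gives a probability measure $\nu$ on $\operatorname{supp}\mu$, with at most $(2H+1)^2$ atoms, such that

$$\int\varphi\varphi'\,d\nu=\int\varphi\varphi'\,d\mu\qquad(\varphi,\varphi'\in\mathcal F). \tag{C.3}$$

Splitting atoms if necessary, we give $\nu$ exactly $(2H+1)^2$ labeled atoms.

On $\operatorname{supp}\mu$, let $\tilde K_c$ be the projection of $K_c$ onto $\mathcal F$ in both variables. Its integral operator is $\Pi K_c\Pi$. For a test point $x$, which we treat as a separate label, put $\tilde K_c(x,\cdot)=\Pi K_c(x,\cdot)$. In both cases $\tilde K_c(a,\cdot)\in\mathcal F$. Since $\tilde v_h,\tilde y_h\in\mathcal F$, equation (C.3) gives

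$$\sum_b\nu_b\tilde K_{[h]}(a,b)\tilde v_h(b)=\tilde y_h(a) \tag{C.4}$$

for every atom or test point $a$.

Set $\rho_c(a,b)=\tilde K_c(a,b)/K_c(a,b)$. Then $\rho_0=1$, and $\rho_{\bar c}(a,b)=\rho_c(b,a)$ for atoms $a,b$.

*Realizing the projected kernels.* Put $R=8H+1$. Replace each atom $b$ by $R$ copies, indexed by $\mathbb Z/R\mathbb Z$, each of weight $\nu_b/R$. There are now exactly $k_H$ weighted tokens. We choose multipliers satisfying (C.2) such that

$$\frac1R\sum_{j\text{ a copy of }b}\chi_{ij}(c)=\rho_c(a,b)\qquad(c\in\mathcal C) \tag{C.5}$$

whenever $i$ is a copy of an atom $a$, or is the test point $a$. Here $\chi_{ii}=1$. The condition is automatic for $c=0$, and there are at most $2H$ nonzero classes.

- For each unordered pair of distinct atoms, fix an order $(a,b)$. Lemma C.2 gives $\chi_t$, $t\in\mathbb Z/R\mathbb Z$, whose average at $c$ is $\rho_c(a,b)$. Use $\chi_{j-i}$ from copy $i$ of $a$ to copy $j$ of $b$, and $\bar\chi_{j-i}$ in the reverse direction. The reverse average is $\rho_{\bar c}(a,b)=\rho_c(b,a)$, as required.
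- Within one atom $a$, Lemma C.2 gives $\chi_1,\ldots,\chi_{4H}$ with $\sum_t\chi_t(c)=(R\rho_c(a,a)-1)/2$. Put $\chi_0=1$ and $\chi_{-t}=\bar\chi_t$, and use $\chi_{j-i}$ from copy $i$ to copy $j$. Then (C.5) follows from $\rho_c(a,a)=\rho_{\bar c}(a,a)$.
- From a test point to the copies of an atom, apply Lemma C.2 directly, and define the reverse multipliers by (C.2). Between test points use $1$. Multipliers directed toward a test point affect no sum, because its weight is zero.

Assign to every token gate its true value $f_\mu(a)$. Assign to the exponentials inside attention gates their true values times these multipliers. All tokenwise operations are then evaluated correctly, with nonzero divisors. By (C.4) and (C.5), the attention sum at a token over $a$ equals

$$\sum_b\nu_b\,\rho_{[h]}(a,b)\,e^{\sigma_h(a,b)}v_h(b)=\alpha_h(a)\tilde y_h(a)=y_h(a).$$

Thus the assignment satisfies the hypotheses of Lemma C.1. The given polynomial vanishes at the assigned test-token values, which are the true values for $\mu$. ∎

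### C.3 Proofs of Theorem 2 and Corollary 3.1

Proposition C.3 shows that condition 2 implies condition 1. Conversely, suppose $f_\mu(x)\ne0$ for a measure with at most $k_H$ atoms. By totality, gate values are continuous in the weights on the closed simplex. The value remains nonzero for some nearby positive rational weights on these atoms and on $x$. Repeating the tokens realizes those weights as an ordinary context with at most $k_H+1$ distinct tokens. This proves Theorem 2.

For Corollary 3.1, unroll the program on $k_H$ weighted tokens and one test token, with the weights as inputs. The resulting circuit has polynomial size and vanishes identically exactly when condition 2 holds. If all tokens equal an anchor of the one-token circuit, the arguments of $\exp$ and $G$ take their one-token values. The larger circuit is then anchored as well. Theorem 1 gives both claims. ∎

## D Proofs of the consequences

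**Proof of Corollary 4.1.** Let there be $P$ parameters, and let $J$ be the parameter Jacobian at $\theta_*$, stacked over $P$ independent copies of the input. Suppose a set $S$ of derivative functions is linearly independent. We can choose at most $P$ real inputs on which their evaluations are independent, by adding at each step an input that reduces the kernel. The converse is immediate. Hence $S$ is independent exactly when

$$\det(J_S^\top J_S)\not\equiv0.$$

Automatic differentiation and division-free determinant circuits [4] express this determinant by a circuit of polynomial size. All its arguments of $\exp$ and $G$ vanish at copies of the given input, so $A_0=0$ and every constant $G$ argument is zero.

Differentiating $G$ introduces the constant $\kappa=(2\pi)^{-1/2}$. We treat it as one more coordinate of $X$, which $\operatorname{ev}$ sends to $\kappa$. Since $\kappa$ is transcendental and $A_0=0$, the algebraic independence over $\mathbb Q$ used in Lemma A.3(ii) and in the case $t=0$ of (B.3) still holds. Appendix B therefore applies unchanged. Greedy selection with $P$ amplified tests finds a maximal independent set. ∎

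**Proof of Corollary 4.2.** We use Ackermann's elimination of function symbols [1]. Process the opaque gates in order. If an earlier gate has the same symbol and identical argument functions in the circuit reduced so far, reuse its output. Otherwise replace the gate by a fresh input.

Every defined evaluation under an interpretation induces an evaluation of the reduced circuit with the same gate values. Hence all circuits tested in this process are anchored, and polynomially many amplified applications of Theorem 1 carry out the reduction. If the reduced output is identically zero, the original output vanishes under every interpretation.

Otherwise, choose a real point in the domain of the reduced circuit where its output is nonzero and the unmerged argument tuples of each symbol are pairwise distinct. These conditions exclude only the zero sets of finitely many nonzero analytic functions. Interpret each symbol by a polynomial that takes the chosen fresh values at those tuples. The original output is then defined and nonzero. ∎

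**Proof of Corollary 4.3.** For hardness, take $V=\{0,1\}$ and write the literals of a CNF formula as $x_i$ or $1-x_i$. The polynomial $\prod_C\bigl(1-\prod_{\ell\in C}(1-\ell)\bigr)$ vanishes on $V^n$ exactly when the formula is unsatisfiable.

For membership, substituting a prompt gives a circuit without inputs. By Theorem 1, some run of the algorithm rejects if its value is nonzero. Under Schanuel's conjecture, no run rejects if its value is zero. A prompt together with the random bits of a rejecting run is therefore a certificate of nonvanishing that can be checked in polynomial time. ∎
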